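\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\Sch}{\mathfrak S}
\newcommand{\Dyd}{\mathbb D}
\newcommand{\Triads}{\mathfrak D}
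\newcommand{\fa}{\mathfrak a}
\newcommand{\fm}{\mathfrak m}
\newcommand{\bb}{\mathsf b}
\newcommand{\sT}{\mathsf T}
\newcommand{\bt}{\mathbf t}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{The Exact Window for Localized Centered Chaos Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact Besov mapping range of localized Wick-centered chaos operators of order $\kappa\ge2$ on $\R^d$. The models have envelope $N^{-\Gamma}$, an incidence kernel in $L^1\cap L^2$, bounded measurable amplitudes, bounded covariance synthesis maps, and polynomial H\"older control in time. Let $\delta=\Gamma-\kappa d/2$ and $1<u\le2\le v<\infty$. All such models are bounded between the dyadic versions of $B^\sigma_{u,a}$ and $B^\zeta_{v,b}$, in every moment and uniformly in the cutoff, if and only if
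\[
 \delta>-\frac d2,\qquad \zeta\le\delta,\qquad \sigma\ge-\delta,\qquad
 \delta+\sigma-\zeta>\frac du-\frac dv,
\]
where $\zeta=\delta$ requires $b=\infty$ and $\sigma=-\delta$ requires $a=1$. For $\kappa=2$ this strengthens a theorem of Zhao by reaching the endpoints, gaining integrability without loss of derivatives, and proving necessity. When the inequalities are strict and the data converge, we prove pathwise cutoff convergence under a counting condition with optimal exponents, in place of a finite-state hypothesis.

The proof compares each dyadic block with a multiplication operator. This gives the worst-case moments of its $L^2$ operator norm up to constants.
\end{abstract}

\medskip
\noindent\textbf{Keywords.} Wiener chaos; random operators; majorant inequality; soft incidence kernels; endpoint Besov estimates; pathwise cutoff convergence.

\medskip
\noindent\textbf{MSC 2020.} 60H15, 60H25, 60B20, 42B35.

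\section{Introduction}

Zhao~\cite{Zhao} considered random Volterra operators in which two Wick-centered Gaussian legs of frequency $N$ carry an input of frequency $Q$ to an output of frequency $M$. For an envelope $N^{-\Gamma}$ and $\lambda>0$, Theorem~1.1 of that paper gives boundedness and cutoff convergence in $L^p(\Omega)$ for the maps
\begin{equation}\label{eq:old-map}
 C_TL^2\cap L^\infty_TB^\sigma_{2,\infty}\longrightarrow
 C_TH^{s-\lambda}\cap L^1_TB^{\sigma-\lambda}_{2,\infty},
\end{equation}
read in dyadic form, in the open window
\begin{equation}\label{eq:old-window}
 \Gamma>\frac d2,\qquad s<\lambda+\Gamma-d,\qquad
 \max\{0,d-\Gamma\}<\sigma<\lambda+\Gamma-d.
\end{equation}
It gives pathwise convergence when each block passes through boundedly many cutoff states and then stabilizes. The underlying block estimate loses a factor $N^\eps$ and acts only between Hilbert spaces. We remove these restrictions by changing the ingredients as follows.

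\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Ingredient in~\cite{Zhao} & Ingredient used here\\
\midrule
Khintchine inequality and four flattenings & comparison of even moments\\
Fourier expansion of a smooth amplitude & pointwise domination of the kernel\\
Schur bounds in frequency & finite range of dependence in space\\
finitely many Galerkin states & a maximal inequality on each leg\\
summation with strict margins & summation of endpoint rows and columns\\
\bottomrule
\end{tabular}
\end{center}

Constants in $\lesssim$ may depend on $d$, $\kappa$, $T$, the function-space exponents and the fixed parameters of the model. They never depend on the dyadic scales, the cutoff, or the order of a moment. We write $\norm{\cdot}_p$ for the norm of $L^p(\Omega)$, $\norm{X}_{u\to v}$ for the operator norm from $L^u(\R^d)$ to $L^v(\R^d)$, and $\norm{X}_{p;u\to v}$ for the $L^p(\Omega)$ norm of the latter. Schatten classes are denoted by $\Sch_r$, and $\widehat f(\xi)=\int e^{-ix\cdot\xi}f(x)\dd x$.

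Flattening estimates for chaoses of any order are developed in \cite{DNY,Kaneshiro,BLNH}, and are applied to mixed paracontrolled operators in \cite{ZhaoTorus,ZhaoWKG}. In general they carry a logarithmic or small power loss. Higher order and rough amplitudes are within reach of that method; the new points here are the endpoints, the exponents $u,v\ne2$, the lower bounds and the pathwise criterion. Sharp results in other settings include the norms of graph matrices~\cite{XFQT}, and the partition moment formula and Schatten thresholds for Wick multipliers in~\cite{ZhaoTransfer}. We do not use them.

Several of our tools are classical. The comparison step is a Gaussian form of the Hardy--Littlewood majorant property for even exponents~\cite{HL} and of its Schatten analogue \cite[Chapter~2]{Simon}. Passing to a multiplication operator is standard for random Toeplitz matrices~\cite{Meckes}, the first-order analogue of our blocks; see~\cite{Onatski} for the rectangular case. The endpoint $\zeta=\delta$ parallels the $B^{-d/2}_{v,\infty}$ regularity of white noise~\cite{Veraar}. The maximal estimates use standard chaining~\cite{LT}.

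\subsection{Main theorem}

Let $\Dyd=\{1,2,4,\dots\}$. As in~\cite{Zhao}, we use dyadic models of the Besov spaces: $\bb^\sigma_{u,a}$ consists of the sequences $w=(w_Q)_{Q\in\Dyd}$ in $L^u(\R^d)$ with
\[
 \norm{w}_{\bb^\sigma_{u,a}}=\bigl\|(Q^\sigma\norm{w_Q}_{L^u})_Q\bigr\|_{\ell^a}<\infty.
\]
Upper bounds pass to the usual Besov spaces when the output blocks with $M>1$ have annular spectrum. Throughout,
\[
 \kappa\ge2,\qquad 1<u\le2\le v<\infty,\qquad 1\le a,b\le\infty,\qquad
 \Gamma,\sigma,\zeta\in\R.
\]
Put $\delta=\Gamma-\kappa d/2$ and $\mu=d/u-d/v$, and define the margins
\[
 \gamma_0=\delta+\frac d2,\quad \gamma_1=\delta-\zeta,\quad
 \gamma_2=\delta+\sigma,\quad \gamma_3=\delta+\sigma-\zeta-\mu,\qquad
 \gamma=\min_i\gamma_i.
\]
The window is
\begin{equation}\label{eq:window}
 \begin{gathered}
 \gamma_0>0,\qquad \gamma_1\ge0,\qquad \gamma_2\ge0,\qquad\gamma_3>0,\\
 b=\infty\ \text{ if }\gamma_1=0,\qquad a=1\ \text{ if }\gamma_2=0.
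 \end{gathered}
\end{equation}

\begin{theorem}[Main theorem, short form]\label{thm:intro}
Consider the localized centered operators $\cB_\Lambda$ of order $\kappa$ and envelope $N^{-\Gamma}$ defined in Section~\ref{sec:setup}. Suppose that their data are bounded, are H\"older in time with constants polynomial in $N$, and converge as $\Lambda\to\infty$, as in \textup{(H1)--(H2)} of Assumption~\ref{ass:data}. Regard them as maps
\[
 \cB_\Lambda:L^1_T\bb^\sigma_{u,a}\longrightarrow L^\infty_T\bb^\zeta_{v,b}.
\]
They are bounded in every finite $L^p(\Omega)$, uniformly in $\Lambda$, for every such model if and only if~\eqref{eq:window} holds. They converge in $L^p(\Omega)$ operator norm for every such model if and only if $\gamma>0$. In that case they also converge almost surely under the counting condition \textup{(H3)}, which allows infinitely many cutoff states.
\end{theorem}

The full statement, with moment growth and convergence rates, is Theorem~\ref{thm:final}. For $\kappa=2$ it gives, under the hypotheses of~\cite{Zhao},
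\begin{equation}\label{eq:headline}
 \cB_\Lambda:L^1_T\bb^\sigma_{2,\infty}\longrightarrow L^\infty_T\bb^{\Gamma-d}_{v,\infty}
 \qquad\text{if}\quad \Gamma>\frac d2,\quad
 \sigma>\max\Bigl\{d-\Gamma,\frac d2-\frac dv\Bigr\}.
\end{equation}
Thus everywhere in~\eqref{eq:old-window} the output has the critical regularity $\Gamma-d$, and has it in $L^v$ for some $v>2$. Sobolev embedding applied to~\eqref{eq:old-map} would lose more than $d/2-d/v$ derivatives. Corollary~\ref{cor:second} gives the exact window for~\eqref{eq:old-map} itself.

Necessity refers to the class of models; an individual model can be smoother. As in~\cite{Zhao}, covariance contractions and outputs with $M\gg N$ are not part of the operator.

\subsection{Organization of the proof}

After defining the model, we prove upper and lower bounds for one block in Section~\ref{sec:block}. Section~\ref{sec:global} takes suprema over times and cutoffs, sums the blocks, and proves the final theorem. It closes with the optimality of the counting condition and the second-order case.

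\subsection{The localized model and its blocks}\label{sec:setup}

\subsubsection{Dyadic geometry and bounded amplitudes}

Fix $0<c_{\rm ap}<1\le C_{\rm out}$, a constant $C_0\ge\max\{3,C_{\rm out}\}$, and $k\in L^1(\R^d)\cap L^2(\R^d)$. Let
\[
 \Triads=\{(N,Q,M)\in\Dyd^3:Q\le c_{\rm ap}N,\ M\le C_{\rm out}N\}.
\]
For a triple in $\Triads$ we always write
\[
 L=\min\{Q,M\},\qquad R=\max\{Q,M\}\le C_0N,\qquad
 \fa=N^{(\kappa-1)d/2}R^{d/2}.
\]
An \emph{amplitude} is a bounded measurable function $m(\ell_1,\dots,\ell_\kappa,q,n)$ supported where $|\ell_j|\le C_0N$, $|q|\le C_0Q$ and $|n|\le C_0M$. It defines the square integrable kernel
\[
 H_m(\ell,q,n)=m(\ell,q,n)\,k(n-q-\ell_1-\dots-\ell_\kappa).
\]
We identify a kernel $X(q,n)$ with the operator $\widehat{Xf}(n)=\int X(q,n)\widehat f(q)\dd q$. Let $\cE$ be the Hilbert space of $L^2$ kernels supported in $|q|\le C_0Q$, $|n|\le C_0M$. By Bernstein's inequality, $\norm{\cdot}_{u\to v}$ is a continuous norm on $\cE$. We view $H_m$ as an element of $L^2(\R^d)^{\otimes\kappa}\otimes\cE$.

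\subsubsection{Synthesis maps and centered operators}

Let $W$ be an isonormal process on a real separable Hilbert space $\cH$, extended linearly to $\cH_\C$. The multiple Wiener integral $I_\kappa$ is the bounded map taking $h_1\otimes\dots\otimes h_\kappa$ to the Wick product of $W(h_1),\dots,W(h_\kappa)$; see~\cite{Janson}. For bounded \emph{synthesis maps} $S_j:L^2(\R^d)\to\cH_\C$, set
\[
 B(m,S)=I_\kappa\bigl((S_1\otimes\dots\otimes S_\kappa)H_m\bigr)\in L^2(\Omega;\cE).
\]
The legs may be correlated in any way. In particular, independent legs and same-family Wick powers are both included.

Let $\Delta_T=\{\bt=(t,t'):0\le t'\le t\le T\}$. A \emph{model} assigns an amplitude $m_\Lambda(\bt)$ and synthesis maps $S_{j,\Lambda}(\bt)$ to each triple, each $\Lambda\in\Dyd\cup\{\infty\}$ and each $\bt\in\Delta_T$. We suppress their dependence on the triple. The blocks and the centered operator are
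\begin{align}
 B_{\Lambda,N,Q,M}(\bt)&=N^{-\Gamma}B(m_\Lambda(\bt),S_\Lambda(\bt)),\notag\\
 (\cB_\Lambda w)_M(t)&=\sum_{N,Q:\,(N,Q,M)\in\Triads}
 \int_0^tB_{\Lambda,N,Q,M}(t,t')\,w_Q(t')\dd t'.\label{eq:operator}
\end{align}
The operators of~\cite{Zhao} have this form with $\kappa=2$. One divides the synthesis maps by their envelopes, and puts the dyadic and Galerkin cutoffs and the remaining bounded factor into $m_\Lambda$.

\section{Positive majorants and sharp incidence bounds}\label{sec:block}

The block estimate will be expressed through the profile
\begin{equation}\label{eq:Phi}
 \Phi(\tau)=N^{(\kappa-1)d/2}
 \Bigl(R^{d/2}+\tau^{1/2}L^{d/2}+\tau^{\kappa/2}(LR/N)^{d/2}\Bigr).
\end{equation}

\subsection{Decoupling and the majorant inequality}

We use Gaussian hypercontractivity in the following form \cite[Chapter~3]{dlPG}. If $X$ is a Banach-valued homogeneous Gaussian chaos of order $j$, then
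\begin{equation}\label{eq:hyper}
 \norm{X}_r\le(2r/p)^{j/2}\norm{X}_p\quad(2\le p\le r),\qquad
 \norm{X}_2\lesssim_j\norm{X}_1.
\end{equation}

Let $Z_j=(W_j+iW_j')/\sqrt2$, $1\le j\le\kappa$, where the $W_j,W'_j$ are independent isonormal processes. These are circular complex Gaussian noises. Define the isometry $J$ by $J(h_1\otimes\dots\otimes h_\kappa)=\prod_jZ_j(h_j)$. We use the same notation whichever Hilbert spaces carry the noises. In particular, $J(H_m)$ is formed with white noises in the variables $\ell_j$.

\begin{lemma}[Decoupling and covariance transfer]\label{lem:transfer}
Let $p\ge1$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item For a kernel $F$ with values in a Hilbert space, and any continuous norm on that space, $\norm{I_\kappa(F)}_p\le(2\kappa)^{\kappa/2}\norm{J(F)}_p$.
\item Let $(e_i)$ be a finite orthonormal system, $(x_i)$ vectors in a complex Banach space, and $(z_i)$ independent standard circular Gaussians. For bounded $S$,
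\[
 \Bigl\|\sum_iZ_j(Se_i)x_i\Bigr\|_p\le\norm{S}\,\Bigl\|\sum_iz_ix_i\Bigr\|_p.
\]
\end{enumerate}
Consequently $\norm{B(m,S)}_{p;u\to v}\lesssim\prod_j\norm{S_j}\,\norm{J(H_m)}_{p;u\to v}$.
\end{lemma}

\begin{proof}
Realize $W$ as $\kappa^{-1/2}\sum_jW_j$. For real $h_j$ and $h=\kappa^{-1/2}\sum_jt_jh_j$,
\[
 \E\Bigl[\prod_je^{t_jW_j(h_j)-t_j^2\norm{h_j}^2/2}\Bigm|W\Bigr]=e^{W(h)-\norm{h}^2/2}.
\]
Compare the coefficients of $t_1\cdots t_\kappa$, and average out the $W_j'$. This gives $\E[J(F)\mid W]=(2\kappa)^{-\kappa/2}I_\kappa(F)$, so (i) follows from Jensen's inequality.

In (ii), the circular vector $(Z_j(Se_i))_i$ has covariance at most $\norm{S}^2I$. Add an independent circular vector with the complementary covariance and use Jensen's inequality. For the last assertion, approximate $H_m$ by finite sums of elementary tensors and apply (ii) conditionally on each leg.
\end{proof}

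Let $\cK=L^2(\langle n\rangle^{2d}\dd q\dd n)$. For $X\in\cK$ put
\[
 [X]_v=\Bigl\|\int e^{ix\cdot n}X(q,n)\dd n\Bigr\|_{L^v_xL^2_q}.
\]
Cauchy--Schwarz in $q$ gives $\norm{X}_{2\to v}\lesssim[X]_v$.

\begin{lemma}[Gaussian majorant inequality]\label{lem:majorant}
Let $H,H^\sharp\in L^2(\R^{\kappa d};\cK)$ satisfy $|H|\le H^\sharp$ almost everywhere. For every integer $r\ge1$ and every even integer $v\ge2$,
\[
 \E\norm{J(H)}_{\Sch_{2r}}^{2r}\le\E\|J(H^\sharp)\|_{\Sch_{2r}}^{2r},\qquad
 \E[J(H)]_v^{vr}\le\E[J(H^\sharp)]_v^{vr}.
\]
\end{lemma}

\begin{proof}
With $q_{r+1}=q_1$ in the first formula,
\[
 \norm{X}_{\Sch_{2r}}^{2r}=\int\prod_{i=1}^rX(q_i,n_i)\overline{X(q_{i+1},n_i)},\qquad
 [X]_v^v=(2\pi)^d\int_{\sum n_i=\sum n_i'}\prod_{i=1}^{v/2}X(q_i,n_i)\overline{X(q_i,n_i')}.
\]
The first integral is controlled by Hilbert--Schmidt norms. The second is controlled by Young's inequality, since $n\mapsto\norm{X(\cdot,n)}_{L^2}$ lies in $L^1\cap L^2$. Hence both functionals in the statement have the form $\cF(X,\overline X,\dots,X,\overline X)$, where $\cF$ is a bounded multilinear form on $\cK$ such that
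\[
 |\cF(X_1,X_2,\dots)|\le\cF(Y_1,Y_2,\dots)\qquad\text{whenever }|X_i|\le Y_i.
\]

Replace $H$ and $H^\sharp$ by their averages, in each $\ell_j$, over finitely many cubes of a grid. This preserves $|H|\le H^\sharp$. The averages converge in $L^2(\R^{\kappa d};\cK)$ as the grid is refined and enlarged, so by~\eqref{eq:hyper} it suffices to treat them. Now $J(H)=\sum_\alpha z_\alpha H_\alpha$ and $J(H^\sharp)=\sum_\alpha z_\alpha H^\sharp_\alpha$ are finite sums with $|H_\alpha|\le H_\alpha^\sharp$, and each $z_\alpha$ is a product of members of an independent circular Gaussian family. Thus the expectation on the left is
\[
 \sum_{\alpha_1,\alpha_2,\dots}\E[z_{\alpha_1}\overline{z_{\alpha_2}}\cdots]\,
 \cF(H_{\alpha_1},\overline{H_{\alpha_2}},\dots).
\]
All the expectations in this sum are nonnegative, because $\E[z^i\overline z^{\,j}]=i!\,\mathbf 1_{i=j}$. Compare term by term.
\end{proof}

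\subsection{The majorizing field}

We need a moment form of Bernstein's inequality. More general estimates are in~\cite{Latala}.

\begin{lemma}[Independent sums]\label{lem:sums}
Let $h:\mathbb N\to(0,\infty)$ be such that $h(s)/s$ is nondecreasing and $h(s)\le s^Dh(1)$. Let $Y_i$ be independent, with $\sum_i\E|Y_i|^s\le n_0h(s)^s$ for all integers $s\ge1$. Then, for even $r\ge2$,
\[
 \Bigl\|\sum_iY_i\Bigr\|_r\lesssim_D
 \begin{cases}
 n_0h(1)+h(r)&\text{if }Y_i\ge0,\\
 \sqrt{n_0r}\,h(1)+h(r)&\text{if }\E Y_i=0.
 \end{cases}
\]
\end{lemma}

\begin{proof}
We may assume that the family is finite and real. Let $\iota=1$ in the first case and $\iota=2$ in the second, and put $\beta=h(r)/r$. For $\iota\le s\le r$,
\[
 h(s)^s\le(s^Dh(1))^\iota(s\beta)^{s-\iota}\le C^ss!\,h(1)^\iota\beta^{s-\iota}.
\]
Expand the $r$-th power and group the terms by the number $j$ of distinct indices. Each index must occur at least $\iota$ times, so
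\begin{align*}
 \E\Bigl(\sum_iY_i\Bigr)^r
 &\le\sum_{1\le j\le r/\iota}\frac{r!}{j!}
 \sum_{\substack{s_1+\dots+s_j=r\\ s_l\ge\iota}}\prod_{l=1}^j\frac{n_0h(s_l)^{s_l}}{s_l!}\\
 &\le C^r\sum_{1\le j\le r/\iota}\binom{r-1}{j-1}
 \bigl(r^{\iota-1}n_0h(1)^\iota\bigr)^jh(r)^{r-\iota j}.
\end{align*}
This is at most $(2C)^r\max\{(r^{\iota-1}n_0)^{1/\iota}h(1),h(r)\}^r$.
\end{proof}

Assume for the rest of this subsection that $Q\le M$, so $L=Q$ and $R=M$. Choose a real even $\phi\in C_c^\infty$, supported in the unit ball, with $\widehat\phi\ge0$ everywhere and $\widehat\phi\ge1$ on $|\xi|\le2C_0$. A multiple of the convolution square of a narrow even bump will do. Choose also a real even Schwartz function $\psi$ with $\widehat\psi=1$ on $|\xi|\le2C_0$. Write $\phi_R=R^d\phi(R\,\cdot)$, and similarly for other scales and for $\psi$.

If $|m|\le1$, then $|H_m|\le H^\sharp$, where
\[
 H^\sharp=\mathbf 1_{|q|\le C_0L}\,\widehat\phi\Bigl(\frac{n-q}R\Bigr)
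 \prod_{j=1}^\kappa\widehat\phi\Bigl(\frac{\ell_j}N\Bigr)\,
 |k|\Bigl(n-q-\sum_j\ell_j\Bigr)\in L^2(\R^{\kappa d};\cK).
\]
Apart from its first factor, this kernel depends on $(q,n)$ only through $n-q$. Let $P$ be the Fourier projection onto $|q|\le C_0L$. By the stochastic Fubini theorem,
\begin{equation}\label{eq:UP}
 J(H^\sharp)f=U\cdot Pf,\qquad U=\phi_R*(\varphi^\sharp V),\qquad V=\Psi_1\cdots\Psi_\kappa,
\end{equation}
where
\[
 \varphi^\sharp(x)=\int e^{ix\cdot z}|k(z)|\dd z\in L^2\cap L^\infty,\qquad
 \Psi_j(x)=\int e^{ix\cdot\ell}\,\widehat\phi(\ell/N)\,Z_j(\mathrm d\ell).
\]

\begin{lemma}[Moments of the field]\label{lem:field}
Let $G=|\psi_L|*|U|^2$. For $r\ge2$ and $2\le v<\infty$,
\begin{gather}
 \sup_x\norm{G(x)}_r\lesssim\Phi(r)^2,\qquad \int\norm{G(x)}_2\dd x\lesssim\fa^2,\label{eq:G}\\
 \bigl\|\norm{U}_{L^v}\bigr\|_{vr}\lesssim_v\fa\,(1+r^{\kappa/2}R^{-d/v}).\label{eq:ULv}
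\end{gather}
\end{lemma}

\begin{proof}
We may take $r$ even. The covariance of the circular field $\Psi_j$ is $(2\pi)^d\phi_N*\phi_N$. Hence the restrictions of $V$ to sets at mutual distance greater than $2/N$ are independent. The same is true of $U$ at distance $2/N+2/R\lesssim1/R$. In each use of Lemma~\ref{lem:sums} below, we first split the cubes into $O(1)$ families on which the variables are independent.

The field $V$ is centered, $\norm{V(x)}_s\lesssim s^{\kappa/2}N^{\kappa d/2}$, and its covariance has $L^1$ norm $O(N^{(\kappa-1)d})$. Therefore
\begin{equation}\label{eq:U2}
 \int\E|U(x)|^2\dd x\lesssim N^{(\kappa-1)d}\iint|\phi_R(x-y)\varphi^\sharp(y)|^2\dd y\dd x\lesssim\fa^2.
\end{equation}

Put $\omega=(R/N)^d\lesssim1$. Split the convolution defining $U(x)$ into $O(1/\omega)$ cubes of side $1/N$. Each piece is centered and has $L^s(\Omega)$ norm at most
\[
 h(s)=CR^dN^{-d}N^{\kappa d/2}s^{\kappa/2}=C\fa\,\omega^{1/2}s^{\kappa/2}.
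\]
Since $\kappa\ge2$, the centered case of Lemma~\ref{lem:sums} applies and gives
\begin{equation}\label{eq:Upoint}
 \sup_x\norm{U(x)}_s\lesssim\fa\,(s^{1/2}+\omega^{1/2}s^{\kappa/2}),\qquad s\ge1.
\end{equation}

A cube of side $1/L$ consists of $n_0=(R/L)^d$ cubes of side $1/R$. By~\eqref{eq:Upoint}, the mean of $|U|^2$ over a small cube has $L^s(\Omega)$ norm at most $h(s)=C\fa^2(s+\omega s^\kappa)$. By the nonnegative case of Lemma~\ref{lem:sums}, its mean over the large cube has $L^r(\Omega)$ norm at most
\[
 C\fa^2\Bigl(1+\frac{r+\omega r^\kappa}{n_0}\Bigr)\lesssim\Phi(r)^2.
\]
As $G(x)$ is bounded by a combination of such means with summable weights, the first bound in~\eqref{eq:G} follows. For the second, \eqref{eq:hyper} gives $\norm{G(x)}_2\lesssim(|\psi_L|*\E|U|^2)(x)$, and we apply~\eqref{eq:U2}.

Finally, tile $\R^d$ by cubes $I$ of side $1/R$ and put $Y_I=\int_I|U|^v$. By \eqref{eq:hyper} and \eqref{eq:Upoint}, $\E|U(x)|^{vs}\le(Cs^{\kappa/2})^{vs}\fa^{vs-2}\E|U(x)|^2$. H\"older's inequality and~\eqref{eq:U2} give
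\[
 \sum_I\E Y_I^s\le R^{-d(s-1)}\int\E|U|^{vs}\le R^d\bigl(CR^{-d}\fa^vs^{\kappa v/2}\bigr)^s.
\]
Lemma~\ref{lem:sums} with $n_0=R^d$ yields $\norm{\sum_IY_I}_r\lesssim\fa^v(1+R^{-d}r^{\kappa v/2})$, which is~\eqref{eq:ULv}.
\end{proof}

\subsection{The centered block estimate}

\begin{theorem}[Centered block]\label{thm:block}
Let $(N,Q,M)\in\Triads$, $\norm{m}_{L^\infty}\le1$, $\norm{S_j}\le1$ and $p\ge2$. Then
\begin{equation}\label{eq:block22}
 \norm{B(m,S)}_{p;2\to2}\lesssim\Phi(p+\log L).
\end{equation}
For every $\eta>0$ there is $c=c(\eta,d,u,v)>0$ such that
\begin{equation}\label{eq:blockuv}
 \norm{B(m,S)}_{p;u\to v}\lesssim_\eta\fa\,L^{\mu+\eta}\bigl(1+p^{\kappa/2}R^{-c}\bigr).
\end{equation}
Both bounds also hold for $J(H_m)$.
\end{theorem}

Two features of~\eqref{eq:blockuv} lead to the endpoints. The loss $\eta$ falls only on the smaller frequency, and moments of order $\log R$ cost only a constant.

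\begin{proof}
By Lemma~\ref{lem:transfer} it suffices to treat $J(H_m)$. After the substitution $\ell\mapsto-\ell$, its adjoint has the law of a block of the same kind, with $Q$ and $M$ exchanged and $k$ replaced by $\overline{k(-\,\cdot)}$. The dual exponents $(v',u')$ have the same $\mu$, and the only relation between the scales that we use is $R\le C_0N$. We may therefore assume $Q\le M$.

Let $e_i\in\operatorname{Ran}P$ be orthonormal eigenfunctions of $P|U|^2P$ for its nonzero eigenvalues $\lambda_i$. The spectrum of $|e_i|^2$ lies in $|\xi|\le2C_0L$, so $|e_i|^2=\psi_L*|e_i|^2$. Hence
\[
 \lambda_i=\int|U|^2|e_i|^2\le\int G|e_i|^2,\qquad \lambda_i^r\le\int G^r|e_i|^2.
\]
Bessel's inequality gives $\sum_i|e_i(x)|^2\lesssim L^d$. For an integer $r\ge2$, Lemma~\ref{lem:majorant}, \eqref{eq:UP} and~\eqref{eq:G} now give
\[
 \E\norm{J(H_m)}_{\Sch_{2r}}^{2r}\lesssim L^d\int\E G(x)^r\dd x
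 \le L^d\int\norm{G(x)}_2\norm{G(x)}_{2r}^{r-1}\dd x
 \le L^d\bigl(C\Phi(r)\bigr)^{2r}.
\]
Taking $r=\lceil p+\log L\rceil$ proves~\eqref{eq:block22}.

Let $v_1>v$ be an even integer. Since $[UP]_{v_1}=CL^{d/2}\norm{U}_{L^{v_1}}$, Lemma~\ref{lem:majorant} and~\eqref{eq:ULv} imply
\[
 \norm{J(H_m)}_{p;2\to v_1}\lesssim_{v_1}\fa\,L^{d/2}(1+p^{\kappa/2}R^{-d/v_1}).
\]
Also $\Phi(\tau)\lesssim\fa\,(1+\tau^{\kappa/2}(L/R)^{d/v_1})$ for $\tau\ge1$, so~\eqref{eq:block22} implies
\[
 \norm{J(H_m)}_{p;2\to2}\lesssim_{v_1}\fa\,L^{d/v_1}(1+p^{\kappa/2}R^{-d/v_1}).
\]
Apply the Riesz--Thorin theorem for each realization, then H\"older's inequality in $\Omega$. This gives the same bound for the $2\to v$ norm, with a power of $L$ that tends to $d/2-d/v$ as $v_1\to\infty$. Finally, $J(H_m)=J(H_m)P$ and $\norm{P}_{u\to2}\lesssim L^{d/u-d/2}$. Take $v_1$ large and $c=d/v_1$.
\end{proof}

\subsection{A test model and matching lower bounds}\label{sec:test}

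Fix real even $\rho,\chi,\varphi\in C_c^\infty(\R^d)$ as follows. The functions $\rho$ and $\chi\ne0$ are supported in $|\xi|\le C_0$. The function $\rho\ge0$ vanishes near the origin and is positive on $1\le|\xi|\le2$. Finally $\varphi\ge0$ and $\varphi(0)=1$. Let $\xi_{j,N}$ be independent real white noises on $\R^d$, and set
\[
 \sT_{N,Q,M}f=\chi(D/M)\Bigl[\varphi\prod_{j=1}^\kappa\bigl(\rho(D/N)\xi_{j,N}\bigr)\,\chi(D/Q)f\Bigr].
\]
This is a block $B(m,S)$ in which $k=(2\pi)^{-d}\widehat\varphi$, the amplitude is a product of cutoffs, and $S_j$ is a multiple of the Fourier transform. Note that $\sT_{N,Q,M}^*=\sT_{N,M,Q}$.

The \emph{test model} has the time-independent blocks $N^{-\Gamma}\sT_{N,Q,M}$. At cutoff $\Lambda$ we replace $\rho(D/N)$ by $\rho(D/N)\pi(D/\Lambda)$, where $0\le\pi\le1$ is smooth and even, equals one on $|\xi|\le1$, and vanishes on $|\xi|\ge2$.

Lower bounds on moments for this model also hold with real isometric synthesis maps, the convention of~\cite{Zhao}. Indeed, replacing the independent real noises by circular ones changes moments by bounded factors: use Jensen's inequality in one direction and expand into $2^\kappa$ terms in the other. The circular law is invariant under unitary maps.

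Let $f=\check\chi/\norm{\check\chi}_{L^2}$ and $f_{Q,x}=Q^{d/2}f(Q(\cdot-x))$.

\begin{proposition}[Lower bounds]\label{prop:lower}
There is $\eps_0\le c_{\rm ap}$ with $1/\eps_0\in\Dyd$ such that, for $R\le\eps_0N$ and $p\ge2$,
\begin{align}
 \E|\ip{\sT_{N,1,1}f}{f}|^2&\gtrsim N^{(\kappa-1)d},\label{eq:low0}\\
 \E\norm{\sT_{N,Q,M}f_{Q,0}}_{L^v}&\gtrsim\fa\,Q^{d/2-d/v}\qquad(Q\le M),\label{eq:low1}\\
 \E\norm{\sT_{N,Q,Q}}_{u\to v}&\gtrsim N^{(\kappa-2)d/2}Q^{d+\mu}(\log2Q)^{\kappa/2},\label{eq:low3}\\
 \norm{\sT_{N,Q,M}}_{p;2\to2}&\gtrsim\Phi(p+\log L).\label{eq:lowsharp}
\end{align}
In particular, \eqref{eq:block22} is sharp in this range, including its dependence on $p$.
\end{proposition}

\begin{proof}
We may assume $Q\le M$. Put $g=\chi(D)f$, so that $g(0)>0$. The variable $X_{x,z}=\ip{\sT_{N,Q,M}f_{Q,x}}{f_{M,z}}$ is the integral against $\prod_j\xi_{j,N}(\mathrm dy_j)$ of
\[
 K(y)=N^{(\kappa-1)d}\int F\Bigl(y_1+\frac{x'}N\Bigr)\prod_{j=1}^\kappa\check\rho\bigl(x'+N(y_1-y_j)\bigr)\dd x',
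 \qquad F=\varphi\,g_{Q,x}\,g_{M,z}.
\]
We have $\int\check\rho^{\,\kappa}=C\rho^{*\kappa}(0)>0$, because zero is a sum of $\kappa$ vectors with lengths in $[1,2]$. Fix a small $c_1>0$, and suppose that $|z|\le c_1$, $|x-z|\le c_1/L$ and
\[
 y\in E_z:=\{|y_1-z|\le c_1/R,\ |y_j-y_1|\le c_1/N\text{ for all }j\}.
\]
Then $F(y_1)\gtrsim(LR)^{d/2}$, and the product in the formula for $K$ has integral bounded below. Since $|\nabla F|\lesssim R(LR)^{d/2}$, replacing $F(y_1+x'/N)$ by $F(y_1)$ causes a relative error $O(R/N)$. For small $\eps_0$ it follows that
\begin{equation}\label{eq:K}
 K\gtrsim N^{(\kappa-1)d}(LR)^{d/2}\ \text{ on }E_z,\qquad
 \norm{K}_{L^2(E_z)}\gtrsim N^{(\kappa-1)d/2}L^{d/2}.
\end{equation}
This proves~\eqref{eq:low0}.

The function $z\mapsto M^{d/2}X_{0,z}$ is the convolution of $\sT_{N,Q,M}f_{Q,0}$ with $M^df(M\cdot)$. By the inequalities of Young and Minkowski,
\[
 \E\norm{\sT_{N,Q,M}f_{Q,0}}_{L^v}\gtrsim M^{d/2}\bigl\|\E|X_{0,z}|\bigr\|_{L^v(|z|\le c_1/Q)}.
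\]
Now \eqref{eq:K} and \eqref{eq:hyper} give~\eqref{eq:low1}.

Next choose $n_0\asymp R^d$ points $z_i$ with $|z_i|\le c_1$ such that the balls $O_i=\{|y-z_i|\le2c_1/R\}$ are disjoint. Put $X_i=X_{z_i,z_i}$, and let $X_i'$ be obtained by restricting its kernel to $O_i^\kappa\supset E_{z_i}$. The $X_i'$ are independent, and for $r\ge1$,
\begin{equation}\label{eq:restrict}
 \bigl\|\max_i|X_i|\bigr\|_r\ge\bigl\|\max_i|X_i'|\bigr\|_r.
\end{equation}
To see this, multiply $\xi_{1,N}$ by independent random signs on the $O_i$ and on the complement of their union, and multiply $X_i$ by the sign attached to $O_i$. The law of $\max_i|X_i|$ is unchanged. Averaging over the signs restricts the first variable of the $i$-th kernel to $O_i$. Apply Jensen's inequality and repeat for the other legs.

Let $r\ge2$. Conditionally on the other noises, $X_i'$ is Gaussian in $\xi_{1,N}$, so $\norm{X_i'}_r\gtrsim\sqrt r\norm{X_i'}_2$. Let $e$ be the $L^2$-normalized indicator of $|y-z_i|\le c_1/(2N)$. Conditional expectation given the $\kappa$ variables $\xi_{j,N}(e)$, together with~\eqref{eq:K}, shows that
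\[
 \norm{X_i'}_r\gtrsim r^{\kappa/2}\langle K,e^{\otimes\kappa}\rangle\gtrsim r^{\kappa/2}N^{(\kappa-2)d/2}(LR)^{d/2}.
\]
These two bounds give $\norm{X_i'}_r\gtrsim\Phi(r)-\fa$.

The Paley--Zygmund inequality for $|X_i'|^r$ and~\eqref{eq:hyper} give $\mathbb P(|X_i'|\ge\frac12\norm{X_i'}_r)\ge e^{-Cr}$. Take $r=2+C^{-1}\log n_0$. By independence, one of these $n_0$ events occurs with probability bounded below. Hence
\[
 \E\max_i|X_i|\gtrsim\Phi(2+\log R)-\fa.
\]
This proves~\eqref{eq:low3}, because $\norm{f_{Q,z}}_{L^u}\norm{f_{Q,z}}_{L^{v'}}\asymp Q^{-\mu}$. Combined with~\eqref{eq:restrict} for $r=p$ and~\eqref{eq:low1} for $v=2$, it also proves~\eqref{eq:lowsharp}.
\end{proof}

\section{Time lift, endpoint assembly, and pathwise convergence}\label{sec:global}

\subsection{Maximal estimates in time and cutoff}

Write $D_{0,\Lambda}=m_\Lambda$, measured in $L^\infty$, and $D_{j,\Lambda}=S_{j,\Lambda}$ for $1\le j\le\kappa$, measured in operator norm. Put $\nu_0=\kappa/2$ and $\nu_j=1/2$ for $j\ge1$.

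\begin{assumption}[Time increments and cutoff states]\label{ass:data}
We use the following conditions. Each concerns all $0\le j\le\kappa$ and all triples, with constants independent of the triple and the cutoff.
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=3em]
\item There are $A\ge1$ and $0<\theta\le1$ such that
\[
 \norm{D_{j,\Lambda}(\bt)}\le A,\qquad
 \norm{D_{j,\Lambda}(\bt_1)-D_{j,\Lambda}(\bt_2)}\le AN^A|\bt_1-\bt_2|^\theta.
\]
\item For each fixed triple, $\sup_\bt\norm{D_{j,\Lambda}(\bt)-D_{j,\infty}(\bt)}\to0$ as $\Lambda\to\infty$.
\item Let $\cN_j(\eps)$ be the number of distinct paths $D_{j,\Lambda}$ at uniform distance greater than $\eps$ from $D_{j,\infty}$. The quantity
\[
 \eps^{1/\nu_j}\log(1+\cN_j(\eps))
\]
is at most $A'\log2N$ for all $\eps>0$, and for each fixed triple it tends to zero as $\eps\to0$.
\end{enumerate}
\end{assumption}

The hypotheses of the $L^p$ theorem in~\cite{Zhao} imply (H1) and (H2); use the absorption condition there with exponent one. The finite-state hypothesis makes $\cN_j$ bounded, and so implies (H3). Given (H1), condition (H3) also holds if the error in (H2) is $o((\log\log\Lambda)^{-\nu_j})$ uniformly in the triple.

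Under (H1), each block is H\"older continuous from $\Delta_T$ to every $L^p(\Omega;\cE)$. We take its continuous version, given by Kolmogorov's theorem. Suprema over time can then be computed on a countable set.

Let $\cT$ be a subset of a normed space $E$. Define $\fm_{p,\nu}(\cT)$ as the supremum of $\|\max_{e\in\cT'}\norm{X(e)}\|_p$ over finite sets $\cT'\subset\cT$ and over linear maps $X$ from $E$ to Banach-valued random variables such that
\begin{equation}\label{eq:testX}
 \norm{X(e)}_r\le(r/p)^\nu\norm{e}\qquad(r\ge p,\ e\in E).
\end{equation}

\begin{lemma}[Maximal inequality, leg by leg]\label{lem:product}
Let $\cT_0$ be a countable set of amplitudes and $\cT_1,\dots,\cT_\kappa$ countable sets of synthesis maps. For $p\ge2$,
\[
 \Bigl\|\sup_{m\in\cT_0,\,S_j\in\cT_j}\norm{B(m,S)}_{u\to v}\Bigr\|_p
 \lesssim\prod_{j=0}^\kappa\fm_{p,\nu_j}(\cT_j)\cdot\sup_{|m|\le1}\norm{J(H_m)}_{p;u\to v}.
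\]
\end{lemma}

\begin{proof}
We may assume that the sets are finite. By Lemma~\ref{lem:transfer}(i), applied to arrays, we may replace $I_\kappa$ by $J$. For a kernel $H$, let $Y_j(H)$ be the array
\[
 \bigl(J((S_1\otimes\dots\otimes S_j\otimes I\otimes\dots\otimes I)H)\bigr)_{S_1\in\cT_1,\dots,S_j\in\cT_j},
\]
normed by the largest $u\to v$ norm of its entries. We claim that
\[
 \norm{Y_j(H)}_p\le\sqrt2\,\fm_{p,1/2}(\cT_j)\norm{Y_{j-1}(H)}_p.
\]
By density, assume that $H$ is a finite sum of elementary tensors. Condition on all noises except the $j$-th. Then $Y_{j-1}(H)=\sum_iz_ix_i$ with fixed arrays $x_i$, and the part of $Y_j(H)$ indexed by $S_j$ is $\sum_iZ_j(S_je_i)x_i$. This is linear in $S_j$. By Lemma~\ref{lem:transfer}(ii) and~\eqref{eq:hyper}, its conditional $L^r$ norm is at most $(2r/p)^{1/2}\norm{S_j}$ times the conditional $L^p$ norm of $Y_{j-1}(H)$. The definition of $\fm$ and integration prove the claim.

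Finally, $m\mapsto Y_\kappa(H_m)$ is linear and takes values in the $\kappa$-th chaos. Apply~\eqref{eq:hyper} and the definition of $\fm_{p,\kappa/2}(\cT_0)$.
\end{proof}

\begin{lemma}[Size of the parameter sets]\label{lem:sets}
Fix $j$, a triple and $p\ge2+\log N$. Write $\fm=\fm_{p,\nu_j}$ and $D_\Lambda=D_{j,\Lambda}$, and let $\bt$ range over $\Delta_T$. Assume \textup{(H1)}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item We have $\fm(\{D_\Lambda(\bt)\}_\bt)\lesssim1$. Under \textup{(H2)}, $\fm(\{D_\Lambda(\bt)-D_\infty(\bt)\}_\bt)\to0$ as $\Lambda\to\infty$.
\item Under \textup{(H2)} and \textup{(H3)}, $\fm(\{D_\Lambda(\bt)\}_{\Lambda,\bt})\lesssim1$, and $\fm(\{D_\Lambda(\bt)-D_\infty(\bt)\}_{\Lambda\ge\Lambda_0,\bt})\to0$ as $\Lambda_0\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For nonnegative random variables,
\begin{equation}\label{eq:max}
 \Bigl\|\max_{1\le i\le n_0}Y_i\Bigr\|_r\le e\max_i\norm{Y_i}_{r+\log n_0},\qquad
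 \Bigl\|\sup_{i\ge0}Y_i\Bigr\|_r\le4\sup_{i\ge0}\norm{Y_i}_{r+i}.
\end{equation}
The first bound follows by summing moments of order $r+\log n_0$. For the second, normalize the last supremum to one and use $\sup_iY_i^r\le2^r+\sum_i2^{-i}Y_i^{r+i}$.

Let $X$ satisfy~\eqref{eq:testX} with $\nu=\nu_j$. All suprema below are taken over finitely many times. Let $D$ be a path with $\sup\norm{D}\le\eps\le2A$ and H\"older constant at most $2AN^A$. Choose $2^{-l}$-nets of $\Delta_T$ with $O(4^l)$ points and nearest-point maps $\pi_l$. Put $l_0=\lceil\theta^{-1}\log_2(2AN^A/\eps)\rceil$ and write
\[
 D(\bt)=D(\pi_{l_0}\bt)+\sum_{l\ge l_0}\bigl(D(\pi_{l+1}\bt)-D(\pi_l\bt)\bigr).
\]
The $l$-th increment takes $O(16^l)$ values, each of norm $O(\eps2^{-(l-l_0)\theta})$. Since $p\ge2+\log N$, the first bound in~\eqref{eq:max} gives, for $r\ge p$,
\begin{equation}\label{eq:chain}
 \Bigl\|\sup_\bt\norm{X(D(\bt))}\Bigr\|_r
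 \lesssim\eps\sum_{l\ge l_0}2^{-(l-l_0)\theta}\Bigl(\frac{r+l}p\Bigr)^\nu
 \lesssim\eps\Bigl(\frac{r+\log(2A/\eps)}p\Bigr)^\nu.
\end{equation}
This proves (i).

For (ii), put $\eps_i=2A2^{-i}$. Let $Y_i$ be the supremum of $\norm{X(D_\Lambda(\bt)-D_\infty(\bt))}$ over times and over the paths whose distance from $D_\infty$ lies in $(\eps_{i+1},\eps_i]$. There are at most $\cN_j(\eps_{i+1})$ such paths. By \eqref{eq:max} and~\eqref{eq:chain},
\[
 \Bigl\|\sup_{i\ge i_0}Y_i\Bigr\|_p\lesssim
 \sup_{i\ge i_0}\eps_i\Bigl(1+i+\frac{\log(1+\cN_j(\eps_{i+1}))}p\Bigr)^\nu.
\]
By (H3), the right side is bounded uniformly in the triple and tends to zero as $i_0\to\infty$. By (H2), the paths with $\Lambda\ge\Lambda_0$ involve only $i\ge i_0$ once $\Lambda_0$ is large. Together with (i) for $\Lambda=\infty$, this proves (ii).
\end{proof}

\subsection{Simultaneous block bounds and dyadic assembly}

Fix $\eta>0$, take $c$ from Theorem~\ref{thm:block}, and note that $N^{-\Gamma}\fa=N^{-\gamma_0}R^{d/2}$. Define
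\begin{align*}
 \beta_{N,Q,M}&=N^{-\gamma_0}R^{d/2}L^{\mu+\eta}\bigl(1+(\log2N)^{\kappa/2}R^{-c}\bigr),\\
 \Xi_\Lambda&=\sup_{(N,Q,M)\in\Triads}\ \beta_{N,Q,M}^{-1}\,\sup_\bt\norm{B_{\Lambda,N,Q,M}(\bt)}_{u\to v}.
\end{align*}

\begin{proposition}[Simultaneous block bound]\label{prop:simul}
Under \textup{(H1)}, $\norm{\Xi_\Lambda}_p\lesssim_\eta p^{\kappa/2}$ for $p\ge2$. If \textup{(H2)} also holds, then for each triple
\[
 \sup_\bt\norm{B_{\Lambda,N,Q,M}(\bt)-B_{\infty,N,Q,M}(\bt)}_{u\to v}\longrightarrow0
\]
in every finite $L^p(\Omega)$. Under \textup{(H1)--(H3)} this convergence is almost sure, and $\norm{\sup_\Lambda\Xi_\Lambda}_p\lesssim_\eta p^{\kappa/2}$.
\end{proposition}

\begin{proof}
Let $N=2^i$. Apply Lemmas~\ref{lem:product} and~\ref{lem:sets} and the bound~\eqref{eq:blockuv} with the exponent $p+i\ge2+\log N$. As $p+i\lesssim p\log2N$, we get
\[
 \Bigl\|\sup_\bt\norm{B_{\Lambda,N,Q,M}(\bt)}_{u\to v}\Bigr\|_{p+i}\lesssim p^{\kappa/2}\beta_{N,Q,M}.
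\]
Under (H1)--(H3) the supremum may include $\Lambda$. There are $O((1+i)^2)$ triples with this $N$, so maximizing the normalized norms over them costs a bounded factor in $L^{p+i}(\Omega)$. The second inequality in~\eqref{eq:max} now gives the bounds on $\Xi_\Lambda$.

By multilinearity, the difference of two blocks is a sum of $\kappa+1$ blocks, each having one datum equal to $D_{j,\Lambda}-D_{j,\infty}$. The same two lemmas give convergence in $L^p(\Omega)$. Under (H3) they show that the supremum of the differences over $\Lambda\ge\Lambda_0$ tends to zero in $L^p(\Omega)$. It decreases in $\Lambda_0$, so it tends to zero almost surely.
\end{proof}

\begin{proposition}[Endpoint summability]\label{prop:sum}
If~\eqref{eq:window} holds and $\eta<\gamma_3$, then the matrix
\[
 \alpha_{M,Q}=M^\zeta Q^{-\sigma}\sum_N\beta_{N,Q,M}
\]
is bounded from $\ell^a$ to $\ell^b$. If $\gamma>2\eta$, then also
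\begin{equation}\label{eq:tail}
 \sum_{N\ge N_0}\sum_{Q,M}M^\zeta Q^{-\sigma}\beta_{N,Q,M}\lesssim_\eta N_0^{-\gamma+2\eta}.
\end{equation}
All sums are restricted to $\Triads$.
\end{proposition}

\begin{proof}
Since $\gamma_0>0$ and $N\ge R/C_0$,
\[
 \sum_N\beta_{N,Q,M}\lesssim R^{-\delta}L^{\mu+\eta}\bigl(1+(\log2R)^{\kappa/2}R^{-c}\bigr)
 \lesssim R^{-\delta}L^{\mu+\eta}.
\]
Therefore
\[
 \alpha_{M,Q}\lesssim
 \begin{cases}
 (M/Q)^{-\gamma_1}Q^{\eta-\gamma_3},&Q\le M,\\
 (Q/M)^{-\gamma_2}M^{\eta-\gamma_3},&Q>M.
 \end{cases}
\]
By~\eqref{eq:window}, the sequence $(2^{-i\gamma_1})_{i\ge0}$ lies in $\ell^b$. So the columns of the first part have summable $\ell^b$ norms, and that part maps $\ell^\infty$ to $\ell^b$. Likewise $(2^{-i\gamma_2})_{i\ge0}\in\ell^{a'}$. So the rows of the second part have summable $\ell^{a'}$ norms, and that part maps $\ell^a$ to $\ell^1$.

For~\eqref{eq:tail}, the expression $M^\zeta Q^{-\sigma}N^{-\gamma_0}R^{d/2}L^\mu$ is a monomial on each of the regions $Q\le M$ and $M\le Q$. Up to a constant, it is therefore largest at one of the points $(Q,M)=(1,1),(1,N),(N,1),(N,N)$. Its values there are $N^{-\gamma_0},\dots,N^{-\gamma_3}$. The sum over $Q,M$ is thus $O(N^{-\gamma+\eta}(\log2N)^{2+\kappa/2})$, and we sum in $N$.
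\end{proof}

\subsection{Exact window and final theorem}

Let $\norm{\cdot}_*$ denote the operator norm from $L^1_T\bb^\sigma_{u,a}$ to $L^\infty_T\bb^\zeta_{v,b}$.

\begin{theorem}[Exact window for localized centered chaos operators]\label{thm:final}
Let $\kappa\ge2$, $1<u\le2\le v<\infty$ and $1\le a,b\le\infty$. Consider a model as in Section~\ref{sec:setup} that satisfies \textup{(H1)}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item If~\eqref{eq:window} holds, then~\eqref{eq:operator} almost surely defines a bounded operator, and
\[
 \sup_\Lambda\bigl\|\norm{\cB_\Lambda}_*\bigr\|_p\lesssim p^{\kappa/2}\qquad(p\ge2).
\]
Under \textup{(H2)} and \textup{(H3)}, the supremum may be taken inside the $L^p(\Omega)$ norm.
\item If $\gamma>0$, then $\cB_\Lambda$ maps into $C_T\bb^\zeta_{v,b}$. Under \textup{(H2)}, $\norm{\cB_\Lambda-\cB_\infty}_*\to0$ in every finite $L^p(\Omega)$. Under \textup{(H2)} and \textup{(H3)}, the whole sequence converges almost surely.
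\item Suppose that $\gamma>0$ and that $D_{j,\Lambda}=D_{j,\infty}$ whenever $\Lambda\ge C_0N$. Then for every $\gamma'<\gamma$,
\[
 \Bigl\|\sup_{\Lambda\in\Dyd}\Lambda^{\gamma'}\norm{\cB_\Lambda-\cB_\infty}_*\Bigr\|_p\lesssim_{\gamma'}p^{\kappa/2}\qquad(p\ge2).
\]
\item The test model satisfies \textup{(H1)--(H3)} and the stabilization condition in \textup{(iii)}. For this model, $\E\norm{\cB_\Lambda}_*\to\infty$ if~\eqref{eq:window} fails. If~\eqref{eq:window} holds, then
\[
 \E\norm{\cB_\Lambda-\cB_\infty}_*\gtrsim\Lambda^{-\gamma}.
\]
In particular, its operators are bounded but do not converge in norm at the endpoints $\gamma=0$ of the window.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By the definition of $\Xi_\Lambda$,
\[
 M^\zeta\norm{(\cB_\Lambda w)_M(t)}_{L^v}\le\Xi_\Lambda\int_0^T\sum_Q\alpha_{M,Q}\,Q^\sigma\norm{w_Q(t')}_{L^u}\dd t'.
\]
Proposition~\ref{prop:sum} shows that each component of~\eqref{eq:operator} converges absolutely and that $\norm{\cB_\Lambda}_*\lesssim\Xi_\Lambda$. The norm is measurable, since it can be computed on a countable set of inputs with finitely many nonzero components. Apply Proposition~\ref{prop:simul}.

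(ii) Take $2\eta<\gamma$. By~\eqref{eq:tail}, the blocks with $N\ge N_0$ contribute at most $C\Xi_\Lambda N_0^{-\gamma+2\eta}$ to $\norm{\cB_\Lambda}_*$. The remaining blocks are finite in number. They produce continuous outputs, and they converge in the stated senses by Proposition~\ref{prop:simul}. Let $\Lambda\to\infty$ and then $N_0\to\infty$.

(iii) Each datum has $O(\log2N)$ states, so (H2) and (H3) hold. Only blocks with $N>\Lambda/C_0$ enter the difference. Use~\eqref{eq:tail} with $\eta$ small.

(iv) The hypotheses are clear from the definition of the test model. Its blocks do not depend on time, so it suffices to bound from below the spatial operator $\mathbf B_\Lambda:\bb^\sigma_{u,a}\to\bb^\zeta_{v,b}$ that they define. The contributions of different $N$ are independent and centered. By Jensen's inequality, deleting some of them cannot increase the expectation of a seminorm. The cutoff leaves the shells $N\le\Lambda/C_0$ unchanged.

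Let $w=(f,0,0,\dots)$. Pair the component $M=1$ of $\mathbf B_\Lambda w$ with $f$. By \eqref{eq:low0}, independence and~\eqref{eq:hyper},
\[
 \E\norm{\mathbf B_\Lambda}\gtrsim\Bigl(\sum_{1/\eps_0\le N\le\Lambda/C_0}N^{-2\gamma_0}\Bigr)^{1/2}.
\]
Put $\Lambda'=\eps_0\Lambda/C_0$. For each $M\le\Lambda'$, keep only the shell $N=M/\eps_0$. Then~\eqref{eq:low1} gives $\E\norm{(\mathbf B_\Lambda w)_M}_{L^v}\gtrsim M^{-\delta}$. The same argument applies to the adjoint, with $u'$ in place of $v$. By Minkowski's inequality,
\[
 \E\norm{\mathbf B_\Lambda}\gtrsim\bigl\|(M^{-\gamma_1})_{M\le\Lambda'}\bigr\|_{\ell^b}
 +\bigl\|(Q^{-\gamma_2})_{Q\le\Lambda'}\bigr\|_{\ell^{a'}}.
\]
Finally, for large $\Lambda$, \eqref{eq:low3} with $Q=M=\eps_0N\in(\Lambda'/2,\Lambda']$ gives
\[
 \E\norm{\mathbf B_\Lambda}\gtrsim\Lambda^{-\gamma_3}(\log\Lambda)^{\kappa/2}.
\]
If~\eqref{eq:window} fails, one of these three lower bounds tends to infinity.

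Now assume~\eqref{eq:window}. Choose a dyadic $N\asymp\Lambda$ with $N\ge1/\eps_0$ and $\rho(\cdot/N)\pi(\cdot/\Lambda)=0$. This whole shell occurs in $\mathbf B_\infty-\mathbf B_\Lambda$. Apply \eqref{eq:low1}, its adjoint form and~\eqref{eq:low3} to the four entries with $Q,M\in\{1,\eps_0N\}$. They give the lower bounds $N^{-\gamma_0},\dots,N^{-\gamma_3}$, hence $\Lambda^{-\gamma}$. Since $\gamma_0>0$, each entry of $\mathbf B_\Lambda$ converges to the corresponding entry of $\mathbf B_\infty$, so no other limit is possible.
\end{proof}

Theorem~\ref{thm:intro} follows from parts (i), (ii) and (iv).

\subsection{Optimality of the counting condition}

\begin{proposition}\label{prop:count}
For each $0\le j\le\kappa$ there is a model satisfying \textup{(H1)--(H3)}, except that $\eps^{1/\nu_j}\log(1+\cN_j(\eps))$ is only bounded as $\eps\to0$, for which $\cB_\Lambda$ does not converge almost surely.
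\end{proposition}

\begin{proof}
Both examples are independent of time and have only one nonzero block, at $(N,Q,M)=(1/\eps_0,1,1)$. They converge to $\cB_\infty$ in probability by Proposition~\ref{prop:simul}. Write $\Lambda=2^i$ and $\epsilon_i=(\log(i+e))^{-1/2}$.

For $j\ge1$, take the test block and replace $\xi_{j,N}$ by $\xi_{j,N}+\epsilon_i\xi^{(i)}$, where the $\xi^{(i)}$ are new independent white noises. Then $\log(1+\cN_j(\eps))\lesssim\eps^{-2}$. Condition on the other legs. For large $i$, the error in the pairing~\eqref{eq:low0} is $\epsilon_i\Sigma G_i$, with independent standard Gaussians $G_i$ and a factor $\Sigma$ that is nonzero with positive probability. But $\limsup_i\epsilon_i|G_i|=\sqrt2$ almost surely.

For $j=0$, keep the same $k$, so that $k(0)>0$, and let the $S_l$ be real isometries with orthogonal ranges. Let $r_i$ be orthogonal $\pm1$-valued functions on a small cube $I$ about the origin, extended by zero. Put $m_\infty=0$ and
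\[
 m_\Lambda=\epsilon_i^\kappa\,\frac{r_i(\ell_1)\cdots r_i(\ell_\kappa)\mathbf 1_I(q)\mathbf 1_I(n)}{k(n-q-\ell_1-\dots-\ell_\kappa)}.
\]
Then $\log(1+\cN_0(\eps))\lesssim\eps^{-2/\kappa}$. The block is a fixed rank-one operator multiplied by $\prod_{l=1}^\kappa(\epsilon_iG_{l,i})$, with independent standard Gaussians $G_{l,i}$. The independent events $\{\min_lG_{l,i}>(\kappa^{-1}\log i)^{1/2}\}$ have probabilities $i^{-1/2+o(1)}$. By the second Borel--Cantelli lemma, the block almost surely does not tend to zero.
\end{proof}

Thus the sufficient rate $o((\log\log\Lambda)^{-\nu_j})$ cannot be relaxed to $O((\log\log\Lambda)^{-\nu_j})$.

\subsection{The second chaos and paracontrolled interpretation}

In our notation, the two spaces in~\eqref{eq:old-map} are
\[
 \mathbb X_T^\sigma=C_T\bb^0_{2,2}\cap L^\infty_T\bb^\sigma_{2,\infty},\qquad
 \mathbb Y_T=C_T\bb^{s-\lambda}_{2,2}\cap L^1_T\bb^{\sigma-\lambda}_{2,\infty}.
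\]

\begin{corollary}[Exact second-chaos window]\label{cor:second}
Let $\kappa=2$ and $\lambda>0$. The operators $\cB_\Lambda:\mathbb X^\sigma_T\to\mathbb Y_T$ are uniformly bounded in every finite $L^p(\Omega)$, for every model satisfying \textup{(H1)} and \textup{(H2)}, if and only if
\[
 \Gamma>\frac d2,\qquad s<\lambda+\Gamma-d,\qquad
 \max\{\sigma,0\}>d-\Gamma,\qquad \sigma\le\lambda+\Gamma-d.
\]
They converge in $L^p(\Omega)$ operator norm for every such model if and only if, in addition, the last inequality is strict. The convergence is then almost sure under \textup{(H3)}.
\end{corollary}

\begin{proof}
The space $\bb^0_{2,2}\cap\bb^\sigma_{2,\infty}$ equals $\bb^\sigma_{2,\infty}$ if $\sigma>0$ and $\bb^0_{2,2}$ if $\sigma\le0$. So the input has regularity $\sigma_+=\max\{\sigma,0\}$ and summation index $a\ne1$. Apply Theorem~\ref{thm:final} to each of the two targets, with $\mu=0$ and $\delta=\Gamma-d$. The conditions on $\gamma_0,\gamma_1,\gamma_2$ are the displayed ones.

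They imply the condition on $\gamma_3=\gamma_1+\sigma_+$. This is clear if $\sigma>0$. If $\sigma\le0$, then $\delta>0>\sigma-\lambda$, so $\gamma_1>0$ for both targets. The only margin that can vanish is $\gamma_1$ for the second target, which happens when $\sigma=\lambda+\delta$. Finally, the lower bounds in Theorem~\ref{thm:final}(iv) were proved for a time-independent spatial operator. They therefore hold for the present time norms, by testing on constant inputs.
\end{proof}

The near-output centered part of $I_\lambda(w\prec_{\rm loc}\Psi_1)\circ_{\rm loc}\Psi_2$ is identified in~\cite{Zhao} with an operator~\eqref{eq:operator}. If the Duhamel multiplier gains $\lambda$ derivatives and the covariance envelopes are $N^{-\alpha_1}$ and $N^{-\alpha_2}$, then $\Gamma=\lambda+\alpha_1+\alpha_2$. In the equal-gain case $\lambda=\alpha_1=\alpha_2=\alpha$, Corollary~\ref{cor:second} shows that the threshold $\alpha>2d/7$ found there cannot be lowered under those hypotheses alone. For $d=3$ and $\alpha=1$, the range $0<\sigma<1$ for boundedness extends to $\sigma=1$. Moreover, by~\eqref{eq:headline}, the operator maps
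\[
 L^1_T\bb^\sigma_{2,\infty}\longrightarrow L^\infty_T\bb^0_{v,\infty}
 \qquad\text{whenever }2\le v<\infty\text{ and }\sigma>\frac32-\frac3v.
\]

\begin{thebibliography}{99}

\bibitem{BLNH} A.~S. Bandeira, K. Lucca, P. Nizi\'c-Nikolac and R. van Handel, \emph{Matrix chaos inequalities and chaos of combinatorial type}, arXiv:2412.18468.

\bibitem{dlPG} V.~H. de la Pe\~na and E. Gin\'e, \emph{Decoupling: From Dependence to Independence}, Springer, 1999.

\bibitem{DNY} Y. Deng, A.~R. Nahmod and H. Yue, \emph{Random tensors, propagation of randomness, and nonlinear dispersive equations}, Invent. Math. \textbf{228} (2022), 539--686.

\bibitem{HL} G.~H. Hardy and J.~E. Littlewood, \emph{Notes on the theory of series (XIX): A problem concerning majorants of Fourier series}, Quart. J. Math. \textbf{6} (1935), 304--315.

\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

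\bibitem{Kaneshiro} C. Kaneshiro, \emph{A new proof of the abstract random tensor estimate by Deng, Nahmod, and Yue}, arXiv:2512.02250.

\bibitem{Latala} R. Lata{\l}a, \emph{Estimation of moments of sums of independent real random variables}, Ann. Probab. \textbf{25} (1997), 1502--1513.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{Meckes} M.~W. Meckes, \emph{On the spectral norm of a random Toeplitz matrix}, arXiv:math/0703134.

\bibitem{Onatski} A. Onatski, \emph{Precise asymptotics for the norm of large random rectangular Toeplitz matrices}, arXiv:2509.04349.

\bibitem{Simon} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., American Mathematical Society, 2005.

\bibitem{Veraar} M. Veraar, \emph{Regularity of Gaussian white noise on the $d$-dimensional torus}, arXiv:1010.6219.

\bibitem{XFQT} H. Xu, S. Fu, Y. Qiao and D. Tao, \emph{Sharp norms from finite structure: graph matrices and structured chaoses}, arXiv:2609.14266.

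\bibitem{Zhao} G. Zhao, \emph{Localized centered second-chaos operators}, arXiv:2606.26065.

\bibitem{ZhaoTorus} G. Zhao, \emph{Random tensor estimates and deterministic diagonal resolutions for mixed paracontrolled operators}, arXiv:2606.16662.

\bibitem{ZhaoWKG} G. Zhao, \emph{A singular stochastic wave--Klein--Gordon system with rough Gaussian forcing and distinct propagation speeds}, arXiv:2607.10813.

\bibitem{ZhaoTransfer} G. Zhao, \emph{Algebraic transfer of Gaussian chaoses: moment geometry and spectral ideals}, arXiv:2607.16724.

\end{thebibliography}

\end{document}
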